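\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Gs}{\mathcal{G}}
\newcommand{\bPsi}{\bar{\Psi}}
\newcommand{\tPsi}{\tilde{\Psi}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\sg}{\operatorname{sg}}

\title{Minimax Rates for Kernel Path Integral Control\\ over Long Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rawlik, Toussaint and Vijayakumar estimate the solution of a path integral
control problem by iterating an empirical kernel embedding, and prove
consistency in the RKHS norm at a fixed horizon. We determine the minimax error
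under their embedding assumption, jointly in the number $m$ of sampled
transitions and the number $n$ of time steps. For every bounded kernel and
sampling distribution compatible with a bounded value function, it is of order
$\min\{1,\rho_m+n\omega_m\}$, where $\rho_m\le\sqrt2\,m^{-1/6}$ and
$\omega_m\le m^{-1/4}$ are explicit spectral quantities. The upper bound needs no
coverage, mixing or eigenvalue decay, and one sample serves a whole ball of tasks
at once. We also show that the assumption can be weakened up to a sharp
threshold. The worst case sample size is polynomial in $n$ above the threshold,
exponential at it, and doubly exponential below it.
\end{abstract}

\section{Introduction}
Path integral control \cite{Kappen} and linearly solvable MDPs \cite{Todorov}
reduce a control problem to a linear backward recursion for the exponentiated
value function $\Psi$. Rawlik, Toussaint and Vijayakumar \cite{RTV} estimate this
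recursion from $m$ sampled transitions by a conditional mean embedding. Their main
theorem states that the estimate converges in the norm of a \emph{reproducing
kernel Hilbert space} (RKHS). This norm matters because, for smooth kernels, it
controls the gradient which defines the policy. Their proof is an induction over
the $n$ time steps based on the one step bound of \cite{Song}, and yields the rate
$m^{-1/8}$ with a constant exponential in $n$. Optimal one step rates are now known
\cite{Talwai,Li,Meunier}. Inserted into the induction, they improve $m^{-1/8}$ to
$m^{-1/6}$, or further under eigenvalue decay, but leave the exponential factor.

Here we show that the exponential factor can be removed, and identify what
replaces it. Suppose the recursion is bounded in the supremum norm, as it is for
non-negative running costs. Under the embedding assumption of \cite{RTV} the minimax
error is then of order
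\begin{equation}\label{eq:main}
  \min\{1,\;\rho_m+n\,\omega_m\}\;\lesssim\; m^{-1/6}+n\,m^{-1/4}~.
\end{equation}
The term $\rho_m$ is the error of a single regression in the RKHS norm, and
$\omega_m\le\rho_m$ is its error at a single state. The horizon multiplies only the
smaller term, so up to $\rho_m/\omega_m$ steps are as easy as one. The upper and lower
bounds match kernel by kernel. For the worst kernel, fixed accuracy takes
$\Theta(n^4)$ transitions. The assumption of \cite{RTV} is that
$C_{YX}C_{XX}^{-\gamma}$ is Hilbert-Schmidt for $\gamma=3/2$. We show that any
$\gamma>1$ suffices for polynomial sample size, while the sample size is exponential
in $n$ at $\gamma=1$ and doubly exponential for $\gamma<1$.

Other multi-step guarantees concern weaker losses or assume more about the data.
The $L^2$ bound for kernel dynamic programming in \cite{DVF} carries the $n$-th
power of a Lipschitz constant of the Bellman operator. Polynomial dependence on the
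horizon is known for the scalar value of a policy, given finitely many features and
bounded distribution mismatch \cite{DW}, or data densities bounded below \cite{WQW}.
The results of \cite{DWW,Inzerilli} use samples from an invariant distribution, and
those of \cite{Mou} use known elliptic dynamics. Closest to \eqref{eq:main} are Long
and Han \cite{LongHan}. They bound the error in the optimal total reward from above
and below by a modulus of continuity of the RKHS, the upper bound for unknown
dynamics requiring a further assumption on the Bellman operator. We know of no
earlier result giving the joint rate in $n$ and $m$ in the RKHS norm.

Several of our tools are borrowed. The quantity $\omega_m$ is a modulus of
continuity in the sense of \cite{Donoho}, as used for kernel classes in
\cite{LongHan,MDWB}. Stability comes from an inequality between a strong and a weak
norm, of the kind familiar for transfer operators \cite{LY,KL}. Our observation is
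that the assumption of \cite{RTV} already implies such an inequality. The
construction for $\gamma\le1$ builds on the error amplification examples of
\cite{WFK,AJX}. The loss of a fixed fraction of the exponent at each step has an
analogue in analytic continuation \cite{Trefethen}.

\section{Path Integral Control}
We recall the setting of \cite{Kappen,RTV}. The state follows
$\dd x=f(x)\dd t+\mathbf B(x)(u\,\dd t+\dd\xi)$, where the noise has covariance
$\lambda\mathbf H^{-1}\dd t$. The objective is the sum of a terminal cost, a running
state cost and the control cost $\frac12u^T\mathbf Hu$. The optimal value and policy
are
\begin{equation}\label{eq:policy}
  J^*=-\lambda\log\Psi~,\qquad \pi^*=\lambda\mathbf H^{-1}\mathbf B^T\nabla\log\Psi~.
\end{equation}
On a grid of $n$ equal time steps, $\Psi$ satisfies
\begin{equation}\label{eq:rec}
  \Psi_i=Q_i\Psi_{i+1}~,\qquad (Q_if)(x)=\int\Phi_i(x,x')f(x')\,P(x,\dd x')~,
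  \qquad 0\le i<n~.
\end{equation}
Here $P$ is the uncontrolled transition kernel and $\Psi_n$ is given by the terminal
cost. The weight $\Phi_i\ge0$ is the conditional expectation of
$\exp(-\text{running cost}/\lambda)$ over one step, given its end points.

We use only \eqref{eq:rec}, and let $P$ be any Markov kernel on a measurable space
$\X$ with measurable singletons. This includes linearly solvable MDPs. We call
$(\Phi_0,\dots,\Phi_{n-1},\Psi_n)$ a \emph{task}. The task is known and $P$ is not.
The data are $m$ independent copies $(x_k,x_k')$ of $Y=(X,X')$, where $X$ is drawn
from a chosen prior $\mu$ and $X'\sim P(X,\cdot)$. No relation between $\mu$ and $P$
such as invariance or absolute continuity is assumed.

\section{Stability of the Embedded Path Integral}
\subsection{The Analytical Embedding}
Let $\psi$ and $\phi$ be measurable kernels on $\X$ and $\X^2$, bounded by $1$, with
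separable RKHSs $\Hs$ and $\Hs^\phi$. Put $\psi_x=\psi(x,\cdot)$,
$\Gs=\Hs^\phi\otimes\Hs$ and $w_y=\phi_y\otimes\psi_{x'}$ for $y=(x,x')$. Unmarked
norms are Hilbert space or operator norms, and $\|\cdot\|_\mu$ is the norm of
$L^2(\mu)$. The covariance operators are
\[
  C=\E[\psi_X\otimes\psi_X]:\Hs\to\Hs~,\qquad T=\E[\psi_X\otimes w_Y]:\Gs\to\Hs~.
\]
Let $\sigma_1\ge\sigma_2\ge\dots$ be the positive eigenvalues of $C$, with
eigenfunctions $u_j$ orthonormal in $\Hs$. We have $\sum_j\sigma_j\le1$,
$\|f\|_\infty\le\|f\|$ and $\|f\|_\mu=\|C^{1/2}f\|$. For $r\in[0,\frac12]$ consider the
following assumption.
\begin{itemize}
\item[$(\mathrm A_r)$] There is $W:\Gs\to\Hs$ with $\|W\|\le L$ such that $V=C^rW$
satisfies $(Vg)(x)=\int\langle g,w_{(x,x')}\rangle P(x,\dd x')$ for all $g\in\Gs$ and
all $x\in\X$.
\end{itemize}
Thus $V^*$ is the conditional embedding operator, $Q_if=V(\Phi_i\otimes f)$, and
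$T=CV=C^{1+r}W$. In \cite{RTV} the embedding operator is assumed to exist, with
$C_{YX}C_{XX}^{-3/2}=T^*C^{-3/2}$ Hilbert-Schmidt. That is $(\mathrm A_{1/2})$ with a
Hilbert-Schmidt $W$. Our upper bounds need only a bounded $W$.

Fix a measurable envelope $\Phi^+\ge0$, let
$Kf(x)=\int\Phi^+(x,x')f(x')P(x,\dd x')$, and suppose that $K^k1\le M$ for
$0\le k\le n$. A task is \emph{admissible} if
\begin{equation}\label{eq:adm}
  0\le\Phi_i\le\Phi^+~,\qquad\|\Phi_i\|\le B~,\qquad\|\Psi_n\|\le1~.
\end{equation}
For non-negative running costs one takes $\Phi^+=1$ and $M=1$. At a fixed horizon
the envelope is no restriction, since $\Phi^+=B$ and $M=B^n$ always work. We assume
$B,L,M\ge1$. In upper bounds, $\lesssim$ hides a factor depending only on $r,B,L,M$.

The operators $Q_i$ may have norm larger than one on $\Hs$. For $r>0$, however, they
satisfy (Lemma~\ref{lem:two})
\begin{equation}\label{eq:two}
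  \|Q_if\|\le\tfrac12\|f\|+\Lambda\|Q_if\|_\mu~,\qquad\Lambda=(2BL)^{1/(2r)}~.
\end{equation}
The first term contracts. The second can be bounded pointwise, because $Q_i$ is a
positive operator dominated by $K$.

\subsection{Finite Sample Estimates}
Let $\hat C,\hat T$ be the empirical versions of $C,T$, and let
$\hat V_\epsilon=(\hat C+\epsilon)^{-1}\hat T$. The estimator of \cite{RTV} is
\begin{equation}\label{eq:est}
  \bPsi_n=\Psi_n~,\qquad\bPsi_i=\hat V_\epsilon(\Phi_i\otimes\bPsi_{i+1})~.
\end{equation}
That is, $\bPsi_i$ is the kernel ridge regression of
$\Phi_i(x_k,x'_k)\bPsi_{i+1}(x'_k)$ on $x_k$, with the same data at every step. A
direct induction multiplies the error by $B\|\hat V_\epsilon\|$ at each
step.\footnote{The induction in \cite{RTV} also uses $\|\hat V_\epsilon\|\le1$, which
does not follow from the kernel bounds. If $\phi=1$, $\psi(x,x')=u(x)u(x')$, and $u$
equals $\frac12$ at the sampled states and $1$ at their successors, then
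$\|\hat V_\epsilon\|=2/(1+4\epsilon)$. Consistency at fixed $n$ is unaffected.}
Using \eqref{eq:two} instead, we obtain at any fixed confidence level
(Theorem~\ref{thm:basic})
\begin{equation}\label{eq:basic}
  \max_i\|\bPsi_i-\Psi_i\|\lesssim n\epsilon^r+\frac1{\epsilon\sqrt m}~,
\end{equation}
provided the right side is small. For fixed $n$ this contains the theorem of
\cite{RTV}. With $\epsilon=(n^2m)^{-1/(2+2r)}$ it gives consistency whenever
$n^{2/r}=o(m)$. For $r=\frac12$ the condition is $n^4=o(m)$, which no estimator can
improve for all kernels (Section~\ref{sec:hidden}).

\section{An Optimal Estimator}
\subsection{Undersmoothing and Projection}
Let $r=\frac12$. In \eqref{eq:basic} one parameter has two jobs. It must be small
because bias accumulates over time, and large because the output must be smooth. We
separate the two. Put $\eta_j=\min\{\sigma_j,1/(m\sigma_j)\}$ and
\begin{equation}\label{eq:rho}
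  \rho_m^2=\min_{k\ge0}\Big\{\sigma_{k+1}+\frac1m\sum_{j\le k}\frac1{\sigma_j}\Big\}~,
  \qquad\omega_m^2=\sup_{x\in\X}\sum_j\eta_j\,u_j(x)^2~.
\end{equation}
Here $k$ is at most the rank of $C$, and $\sigma_{k+1}=0$ when it equals the rank.
Let $\Pi$ be the projection onto $u_1,\dots,u_k$ for a minimising $k$. We run
\eqref{eq:est} with $\epsilon$ of order $m^{-1/2}$ and report
\begin{equation}\label{eq:proj}
  \tPsi_i=\Pi\,\bPsi_i~.
\end{equation}
The projected functions are not fed back into the recursion. As $\Pi$ depends only on
$\psi$ and $\mu$, it can be computed before the dynamics or the task are seen.

Our main result, Theorems~\ref{thm:opt} and~\ref{thm:lower}, is that
\begin{equation}\label{eq:opt}
  \max_{i<n}\|\tPsi_i-\Psi_i\|\lesssim\rho_m+n\,\omega_m
\end{equation}
whenever the right side is small, and that no estimator has error of smaller order
than $\min\{1,\rho_m+n\omega_m\}$. Since the zero estimate has bounded error by
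Lemma~\ref{lem:two}, this proves \eqref{eq:main}. The upper bound holds on one event
for all admissible tasks, so tasks may be chosen after the sample has been seen. If
$\mu$ is unknown, a final ridge regression can replace $\Pi$ and still gives
$m^{-1/6}+nm^{-1/4}$.

The lower bound assumes that the range of $C^{1/2}$ contains a function with
positive infimum. This excludes no case of interest: if some problem satisfying
$(\mathrm A_{1/2})$ has a bounded value function, then its $\Psi_{n-1}$ is such a
function.

\subsection{Value Functions and Policies}
Suppose $\Psi_i\ge b>0$ and $\varepsilon=\|\tPsi_i-\Psi_i\|\le b/2$. Then
$\tPsi_i\ge b/2$, and the value function in \eqref{eq:policy} is estimated uniformly
within $2\lambda\varepsilon/b$. Suppose also that $|\nabla f(x)|\le G\|f\|$ on $\Hs$.
Using $\|\Psi_i\|\le2\Lambda M$ from Lemma~\ref{lem:two},
\[
  |\nabla\log\tPsi_i-\nabla\log\Psi_i|
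  \le\frac{|\nabla(\tPsi_i-\Psi_i)|}{\tPsi_i}
     +\frac{|\nabla\Psi_i|\,|\tPsi_i-\Psi_i|}{\Psi_i\tPsi_i}
  \le G\varepsilon\Big(\frac2b+\frac{4\Lambda M}{b^2}\Big)~.
\]
For bounded $\mathbf B$, the policy therefore converges uniformly at the rate
\eqref{eq:opt}.

These conclusions survive exponential decay of $\Psi$. Multiplying $\Phi_i$ by a
constant rescales the solution and its estimate alike, so the hypotheses need only
hold after rescaling. For instance, let $\Phi_i=\Phi$ and $b\le s^{i-n}\Psi_i\le1/b$
for all $i$ and some $s>0$. Then $\Phi/s$ is its own envelope with $M=b^{-2}$, because
$K^k1\le K^k\Psi_n/b$.

\section{Weaker Embeddings}\label{sec:weak}
Assumption $(\mathrm A_{1/2})$ makes the functions $\Psi_i$ smooth, and it makes the
operators $Q_i$ smoothing. To see which property matters, we keep the first and relax
the second. Consider one task with measurable $\Phi_i:\X^2\to[0,1]$, which need not
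lie in any given RKHS, and let $T_i=\E[\Phi_i(Y)\,\psi_X\otimes\psi_{X'}]$. For
$\gamma\in[\frac12,1]$ assume the following.
\begin{itemize}
\item[$(\mathrm B_\gamma)$] $\|\Psi_n\|\le R$, and for $i<n$ we have
$\Psi_i=C^{1/2}h_i$ with $\|h_i\|\le R$, and $T_i=C^\gamma W_i$ with
$\|W_i\|_\HS\le L$.
\end{itemize}
At $\gamma=\frac12$ the condition on $T_i$ always holds with $L=1$ (cf.\ \cite{Baker}).
Indeed, $T_i=S^*Q_i$, where $S:\Hs\to L^2(\mu)$ is the inclusion,
$Q_i:\Hs\to L^2(\mu)$ has Hilbert-Schmidt norm at most $1$, and $S^*$ is $C^{1/2}$ times
a partial isometry.

With a different $\epsilon$ at each step, the recursion \eqref{eq:est} remains
consistent under $(\mathrm B_\gamma)$ (Theorem~\ref{thm:weak}). Consistency at a fixed
horizon thus needs no assumption on the embedding at all. Long horizons do need one
(Theorem~\ref{thm:weaklower}). With $\theta=1/(3-2\gamma)$, the worst case over kernels
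is as follows. Logarithmic factors are omitted, and the accuracy is a small constant.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
exponent & assumption & error & sample size\\
\hline
$\gamma=3/2$ & $(\mathrm A_{1/2})$ & $m^{-1/6}+n\,m^{-1/4}$ & $\Theta(n^4)$\\
$\gamma=1+r>1$ & $(\mathrm A_r)$ & $O\big((n^2/m^r)^{1/(2+2r)}\big)$ & $O(n^{2/r})$\\
$\gamma=1$ & $(\mathrm B_1)$, $L\ge16$ & $O(m^{-1/6})+L^{\Theta(n)}m^{-1/4}$ & $L^{\Theta(n)}$\\
$1/2\le\gamma<1$ & $(\mathrm B_\gamma)$ & $O(m^{-1/6})+m^{-\theta^{n-1}/4}$ & $\exp\Theta(\theta^{-n})$\\
\hline
\end{tabular}
\end{center}
The instances for $\gamma=1$ also satisfy $(\mathrm A_0)$. Hence the condition $r>0$
in \eqref{eq:basic} is exactly what polynomial sample size requires.

\section{Examples}
\subsection{Translation Invariant Kernels}
Let $\X$ be a torus, $\mu$ uniform and $\psi$ translation invariant with positive mean.
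The sum defining $\omega_m$ does not depend on $x$, so it equals its mean, and
$\omega_m^2=\sum_j\min\{\sigma_j^2,1/m\}$. For a Sobolev kernel with
$\sigma_j\asymp j^{-1/p}$, $0<p<1$, this gives
\[
  \rho_m+n\omega_m\asymp m^{-1/(4+2p)}+n\,m^{-(2-p)/4}~.
\]
The first term is the optimal one step rate of \cite{Li}. It remains attainable
exactly as long as $n=O(m^{(2-p^2)/(8+4p)})$.

The exponent $1/6$ in \eqref{eq:main} is attained on the circle by
$\psi(x,x')=\frac12+\frac1{2N}\sum_{j=1}^N\cos2\pi j(x-x')$ with
$N=\lceil m^{1/3}\rceil$. This kernel has the eigenvalue $1/(4N)$ with multiplicity
$2N$, so $\rho_m^2\ge\min\{1/(4N),8N^2/m\}$.

\subsection{Unsampled States}\label{sec:hidden}
Let $\X=[0,1)\cup\Z$ with $\Z=\{z_l^s:l\ge0,\ s=\pm1\}$, and let $\mu$ be Lebesgue
measure on $[0,1)$. Write $\chi_1,\chi_2,\dots$ for the Rademacher functions and
$\iota$ for the indicator of $\Z$. Put $g_0=1$. For $l\ge1$ put $g_l=2^{-l}\chi_l$ on
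$[0,1)$, $g_l(z_l^s)=s$, and $g_l=0$ elsewhere on $\Z$. The kernel
\begin{equation}\label{eq:kernel}
  \psi(x,x')=\tfrac14\big(1+\iota(x)\iota(x')\big)\sum_{l\ge0}g_l(x)g_l(x')
\end{equation}
takes values in $[0,1]$. The functions $g_l/2$ and $\iota g_l/2$, $l\ge0$, form an
orthonormal basis of $\Hs$, with $Cg_l=4^{-l-1}g_l$ and $C(\iota g_l)=0$.

Choose $l\ge1$ with $\frac1{64}m^{-1/2}<4^{-l-1}\le\frac1{16}m^{-1/2}$. Evaluating
\eqref{eq:rho} at $z_l^+$ gives $\omega_m\ge m^{-1/4}/16$. For this fixed kernel,
consistent estimation under $(\mathrm A_{1/2})$ is therefore possible if and only if
$n^4=o(m)$.

\section{Conclusion}
The assumption under which kernel path integral control was known to be consistent
also makes it stable over long horizons. After undersmoothing and one projection, the
estimator is minimax optimal in sample size and horizon together, for each kernel and
prior. The smoothing property of the embedding is essential for this.

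Three limits should be noted. The lower bounds range over Markov kernels in
\eqref{eq:rec}, and smaller classes such as elliptic diffusions may allow better rates.
They concern $\Psi$, and we do not claim that the resulting rate for the policy is
optimal. Finally, $L$ depends on the step length, so the results describe long horizons
at a fixed step rather than the limit of fine discretisation.

\appendix
\section{Proofs and Derivations}
We write $C_\epsilon=C+\epsilon$. Given a confidence parameter $\ell\ge1$, we put
$\kappa=6\ell/\sqrt m$. For an operator $D$ defined on $\Hs$, we put
$N(D)^2=\sum_j\eta_j\|Du_j\|^2$.

\subsection{General Results for the Recursion}
In this subsection $(\mathrm A_r)$ holds with $r>0$, and the task is admissible.

\begin{lemma}\label{lem:two}
Inequality \eqref{eq:two} holds for all $f\in\Hs$, and $\|\Psi_i\|\le2\Lambda M$ for
all $i$.
\end{lemma}
\begin{proof}
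We have $Q_if=C^rh$ with $\|h\|\le BL\|f\|$. The component of $Q_if$ on eigenvalues
at most $t$ has norm at most $t^r\|h\|$. The remaining component has norm at most
$t^{-1/2}\|C^{1/2}Q_if\|=t^{-1/2}\|Q_if\|_\mu$. Taking $t^r=1/(2BL)$ gives
\eqref{eq:two}. Since $|\Psi_i|\le K^{n-i}1\le M$, it follows that
$\|\Psi_i\|\le\frac12\|\Psi_{i+1}\|+\Lambda M$. Induction gives the second claim.
\end{proof}

Let $\nu=(nM)^{-1}\sum_{k=1}^n\mu K^k$. This measure has mass at most one and does not
depend on the task. The inclusion $S_\nu:\Hs\to L^2(\nu)$ satisfies
$\|S_\nu\|_\HS\le1$ and $N(S_\nu)\le\omega_m$.

\begin{theorem}\label{thm:stab}
Let $\Delta:\Gs\to\Hs$ be any bounded operator. Let $\bPsi_n=\Psi_n$ and
$\bPsi_i=(V+\Delta)(\Phi_i\otimes\bPsi_{i+1})$, and put
\[
  \Gamma=\max_i\|Q_i\Delta\|+\Lambda Mn\,\|S_\nu\Delta\|_\HS~.
\]
If $B(\|\Delta\|+2\Gamma)\le\frac12$, then $\|\bPsi_i\|\le4\Lambda M$ for all $i$, and
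for $i<n$
\[
  \|Q_i\bPsi_{i+1}-\Psi_i\|\le8B\Lambda M\,\Gamma~,\qquad
  \|\bPsi_i-\Psi_i\|\le4B\Lambda M(\|\Delta\|+2\Gamma)~.
\]
\end{theorem}
\begin{proof}
Let $\bar R=\max_i\|\bPsi_i\|$, $\xi_i=\Delta(\Phi_i\otimes\bPsi_{i+1})$ and
$v_i=Q_i\bPsi_{i+1}-\Psi_i$. Then
\begin{equation}\label{eq:split}
  \bPsi_i-\Psi_i=\xi_i+v_i~,\qquad v_{n-1}=0~,\qquad
  v_i=Q_i\xi_{i+1}+Q_iv_{i+1}\quad(i\le n-2)~.
\end{equation}
Put $d(x)=\|\Delta^*\psi_x\|$. Then $|\xi_j|\le B\bar R\,d$ pointwise, and
$\|d\|_{L^2(\nu)}=\|S_\nu\Delta\|_\HS$. Unrolling \eqref{eq:split} and using
$|Q_jf|\le K|f|$, we get
\[
  |Q_iv_{i+1}|=\Big|\sum_{j=i+2}^{n-1}Q_i\cdots Q_{j-1}\xi_j\Big|
  \le B\bar R\sum_{k=1}^nK^kd~.
\]
By Cauchy-Schwarz, $(\sum_kK^kd)^2\le nM\sum_kK^k(d^2)$. Integrating against $\mu$
gives $\|Q_iv_{i+1}\|_\mu\le B\bar R\,nM\|S_\nu\Delta\|_\HS$. Now apply \eqref{eq:two}
to $f=v_{i+1}$ in \eqref{eq:split}:
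\[
  \|v_i\|\le\tfrac12\|v_{i+1}\|+B\bar R\,\Gamma~,\qquad\text{hence}\qquad
  \|v_i\|\le2B\bar R\,\Gamma~.
\]
Therefore $\|\bPsi_i-\Psi_i\|\le B\bar R(\|\Delta\|+2\Gamma)\le\bar R/2$. By
Lemma~\ref{lem:two}, $\bar R\le2\Lambda M+\bar R/2$. So $\bar R\le4\Lambda M$, and the
claims follow.
\end{proof}

\subsection{Convergence of Estimates}
In the next two theorems $\delta\in(0,1)$, $\ell=\log(16/\delta)$, and $c>0$ is a
sufficiently small constant depending only on $r,B,L,M$.

\begin{theorem}\label{thm:basic}
Assume $(\mathrm A_r)$ with $r>0$, and let
$E=\ell\,(n\epsilon^r+1/(\epsilon\sqrt m))\le c$. With probability at least
$1-\delta$, the estimator \eqref{eq:est} satisfies
$\max_i\|\bPsi_i-\Psi_i\|\lesssim E$ for all admissible tasks simultaneously.
\end{theorem}
\begin{proof}
For $c\le1/12$ we have $2\kappa\le\epsilon\le1$. Apply Lemma~\ref{lem:one} to
$\Delta=\hat V_\epsilon-V$ with $D=S_\nu$. Since
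$\|\epsilon C_\epsilon^{-1}C^r\|\le\epsilon^r$, we get $\|\Delta\|\lesssim E$, and so
$\|Q_i\Delta\|\le BL\|\Delta\|\lesssim E$. By Lemma~\ref{lem:spec},
$N(S_\nu)\le m^{-1/4}\le\epsilon^r$, which gives
$\|S_\nu\Delta\|_\HS\lesssim\ell\epsilon^r$. Thus $\Gamma\lesssim E$ for every
admissible task, and Theorem~\ref{thm:stab} applies.
\end{proof}

\begin{theorem}[Main upper bound]\label{thm:opt}
Assume $(\mathrm A_{1/2})$ and $m\ge\sigma_1^{-2}$. Let
$E=\ell\,(\rho_m+n\omega_m)\le c$, and run \eqref{eq:est} with $\epsilon=32BL\kappa$.
With probability at least $1-\delta$, for all admissible tasks and all $i<n$
simultaneously,
\[
  \|\Pi\bPsi_i-\Psi_i\|\lesssim\ell\,(\rho_m+n\,\omega_m)~.
\]
On the same event, with $\epsilon'=\max\{2\kappa,m^{-1/3}\}$,
\[
  \|\hat V_{\epsilon'}(\Phi_i\otimes\bPsi_{i+1})-\Psi_i\|
  \lesssim\ell\,(m^{-1/6}+n\,\omega_m)~.
\]
\end{theorem}
\begin{proof}
We first dominate all the operators $Q_i$ by one Hilbert-Schmidt operator. Let
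$(\varphi_a)$ be an orthonormal basis of $\Hs^\phi$, and define
$D_0:\Hs\to\ell^2(\Hs)$ by $D_0f=L^{-1}(V(\varphi_a\otimes f))_a$. Then
\[
  \|D_0\|_\HS=L^{-1}\|C^{1/2}W\|_\HS\le\|C^{1/2}\|_\HS\le1~.
\]
By Cauchy-Schwarz, $\|Q_if\|\le BL\|D_0f\|$ for every admissible task.

By Lemma~\ref{lem:spec}, $N(D_0)^2\le\max_j\eta_j\le\rho_m^2$. By \eqref{eq:rho},
$N(\Pi)\le\rho_m$ and $N(S_\nu)\le\omega_m$. Lemma~\ref{lem:spec} also gives
$m^{-1/2}\le\omega_m\le\rho_m$ and
\[
  \|\epsilon DC_\epsilon^{-1}C^{1/2}\|_\HS\le\epsilon\sqrt m\,N(D)\lesssim\ell N(D)~,
  \qquad\|\epsilon C_\epsilon^{-1}C^{1/2}\|\le\epsilon\sqrt m\,\rho_m\lesssim\ell\rho_m~.
\]
Apply Lemma~\ref{lem:one} to $\Delta=\hat V_\epsilon-V$ with $D_0$, $\Pi$ and $S_\nu$.
On its event, which does not depend on the task,
\[
  B\|\Delta\|-\tfrac18\lesssim\ell\rho_m~,\qquad
  \|D_0\Delta\|+\|\Pi\Delta\|\lesssim\ell\rho_m~,\qquad
  \|S_\nu\Delta\|_\HS\lesssim\ell\omega_m~.
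\]
Hence $\Gamma\lesssim E$, and Theorem~\ref{thm:stab} applies for small $c$. In its
notation, $\|\bPsi_{i+1}\|\lesssim1$, $\|v_i\|\lesssim E$ and
\[
  \Pi\bPsi_i-\Psi_i=\Pi\Delta(\Phi_i\otimes\bPsi_{i+1})+\Pi v_i-(I-\Pi)\Psi_i~.
\]
The first two terms have norm $\lesssim E$. Since
$\Psi_i=C^{1/2}W(\Phi_i\otimes\Psi_{i+1})$, the third has norm at most
$\sqrt{\sigma_{k+1}}\,BL\|\Psi_{i+1}\|\lesssim\rho_m$.

For the second claim, the error is
$(\hat V_{\epsilon'}-V)(\Phi_i\otimes\bPsi_{i+1})+v_i$. By \eqref{eq:one-a},
$\|\hat V_{\epsilon'}-V\|\lesssim\sqrt{\epsilon'}+\kappa/\epsilon'\lesssim\ell m^{-1/6}$.
\end{proof}

Both theorems extend to time dependent dynamics with $\ell=\log(16n^2/\delta)$. Suppose
each step satisfies $(\mathrm A_r)$ and has a sample of size $m$ with prior $\mu$, and
that the envelope operators satisfy $K_i\cdots K_{j-1}1\le M$. Step $j$ then has its
own $\Delta_j$ and $d_j$. With $\nu_{ij}=\mu K_i\cdots K_{j-1}/M$, Cauchy-Schwarz gives
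$\|K_i\cdots K_{j-1}d_j\|_\mu\le M\|S_{\nu_{ij}}\Delta_j\|_\HS$. Summing over $j$ proves
Theorem~\ref{thm:stab} with $\|\Delta\|$ replaced by $\max_j\|\Delta_j\|$ and
$\Gamma=\max_i\|Q_i\Delta_{i+1}\|+\Lambda Mn\max_{i<j}\|S_{\nu_{ij}}\Delta_j\|_\HS$. The
two proofs above then need only a union bound over $i$ and $j$.

\subsection{Optimality of the Rate}
\begin{theorem}[Main lower bound]\label{thm:lower}
Let $\X$ have at least two points. Suppose $h=C^{1/2}h'$ with $\|h'\|\le\frac12$ and
$b=\inf h>0$. There is $c>0$, depending only on $b$, with the following property. For
all $n,m\ge1$ there are a kernel $\phi$ and a task such that, for every estimator
$\hat\Psi_0$, some $P$ gives
\[
  \Pr\big(\|\hat\Psi_0-\Psi_0\|\ge c\min\{1,\rho_m+n\omega_m\}\big)\ge\tfrac1{10}~.
\]
This $P$ satisfies $(\mathrm A_{1/2})$ with $\|W\|_\HS\le1$. The task is admissible with
$B=1/b$ and $M=2/b$, and $b/4\le\Psi_i\le2$ for all $i$.
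\end{theorem}
\begin{proof}
Write $\omega(x)^2=\sum_j\eta_ju_j(x)^2$. Fix $z$ with $\omega(z)\ge\omega_m/2$, and
$z'\ne z$. Put $a=b/8$ and note that $b\le h\le\frac12$. For $g=C^{1/2}g'$ with
$\|g'\|\le a$, let
\[
  p_g=h+g\in[\tfrac b2,\tfrac34]~,\qquad
  P_g(x,\cdot)=p_g(x)\delta_z+(1-p_g(x))\delta_{z'}~.
\]
Let $\varphi(x,x')=1\{x'=z\}$ and $\phi=\varphi\otimes\varphi$. The task is
$\Phi_i=\Phi^+=\varphi/h(z)$, $\Psi_n=h$. Since $V(\varphi\otimes f)=f(z)p_g$,
assumption $(\mathrm A_{1/2})$ holds with $W(\varphi\otimes f)=f(z)(h'+g')$, and
$\|W\|_\HS\le1$. With $q=1+g(z)/h(z)$,
\[
  \Psi_i=q^{\,n-1-i}p_g\quad(i<n)~,\qquad K^k1=q^{k-1}p_g/h(z)\quad(k\ge1)~.
\]
Call $g$ \emph{good} if $n|g(z)|\le b/2$. Then $\frac12\le q^k\le2$ for $k\le n$, so the
stated bounds on $M$ and $\Psi_i$ hold.

Bounding KL by $\chi^2$, the divergence between the data laws of $g$ and $\tilde g$ is
at most $8m\|g-\tilde g\|_\mu^2/b$. This is at most $\frac14$ when
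$\|g-\tilde g\|_\mu\le2a/\sqrt m$, and then Lemma~\ref{lem:test} applies.

\emph{The term $n\omega_m$.} Let $g_*=\sum_j\eta_ju_j(z)u_j/\omega(z)$. Then
$g_*(z)=\omega(z)$. From $\eta_j\le\sigma_j$ we get $\|C^{-1/2}g_*\|\le1$, and from
$\eta_j\sigma_j\le1/m$ we get $\|g_*\|_\mu\le m^{-1/2}$. Compare $0$ with
$g=a\min\{1,1/(n\omega(z))\}\,g_*$. Both are good, and the two values of $\Psi_0(z)$
differ by
\[
  h(z)(q^n-1)\ge n\,g(z)\ge\tfrac a2\min\{1,n\omega_m\}~.
\]
Under one of the two, the error is therefore at least $\frac a4\min\{1,n\omega_m\}$ with
probability at least $\frac14$. This proves the theorem when $n\omega_m\ge b\rho_m/80$.

\emph{The term $\rho_m$.} Now let $n\omega_m<b\rho_m/80$, and note that $\rho_m\le1$. Let
$k\ge0$ be maximal with $\sum_{j\le k}1/(m\sigma_j^2)\le1$, and put
$\beta_j^2=1/(m\sigma_j)$ for $j\le k$. If $\sigma_{k+1}>0$, choose $\beta_{k+1}$ so that
$\sum_{j\le k+1}\beta_j^2/\sigma_j=1$. All other $\beta_j$ are zero, and all are
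non-negative. By maximality of $k$, $\beta_j^2\le\eta_j$ for all $j$. Moreover
\[
  \Sigma:=\sum_j\beta_j^2\ge
  \max\Big\{\sigma_{k+1},\frac1m\sum_{j\le k}\frac1{\sigma_j}\Big\}\ge\frac{\rho_m^2}2~.
\]
Draw independent uniform signs $\tau_j$ and let $g_\tau=a\sum_j\tau_j\beta_ju_j$. Then
$\|C^{-1/2}g_\tau\|\le a$, and changing one sign moves $g_\tau$ by at most $2a/\sqrt m$
in $L^2(\mu)$.

Let $\hat\tau_j$ be the sign of $\langle\hat\Psi_0-h,u_j\rangle$. Conditioning on the
other signs, Lemma~\ref{lem:test} gives $\Pr(\hat\tau_j\ne\tau_j)\ge\frac14$. The variable
$\sum_j\beta_j^21\{\hat\tau_j\ne\tau_j\}$ lies in $[0,\Sigma]$ and has mean at least
$\Sigma/4$. It is therefore at least $\Sigma/8$ with probability at least $\frac17$, and
in that case $\|\hat\Psi_0-p_{g_\tau}\|\ge a\rho_m/4$.

Also $\E\,g_\tau(z)^2\le a^2\omega_m^2$, so $|g_\tau(z)|\le5a\omega_m$ with probability at
least $\frac{24}{25}$. Such a $g_\tau$ is good, and
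\[
  \|\Psi_0-p_{g_\tau}\|\le|q^{n-1}-1|\le2n|g_\tau(z)|/b\le a\rho_m/8~.
\]
With probability at least $\frac17-\frac1{25}>\frac1{10}$, then, $g_\tau$ is good and the
error is at least $a\rho_m/8$. Some good $g_\tau$ has at least this conditional
probability of error. As $n\omega_m<\rho_m$, the claim follows.
\end{proof}

\subsection{Results for Weaker Embeddings}
\begin{theorem}\label{thm:weak}
Assume $(\mathrm B_\gamma)$. Let $\theta=1/(3-2\gamma)$ and $\ell=\log(8n/\delta)$, and
suppose
\[
  E=\max\Big\{(16\kappa)^{1/3},\;
  (4L)^{\theta+\dots+\theta^{n-1}}(16\kappa)^{\theta^{n-1}/2}\Big\}\le1~.
\]
Define $\epsilon_{n-1}=16\kappa$ and $\epsilon_i=(16L^2\epsilon_{i+1})^\theta$, and then
raise $\epsilon_0$ to $E^2$. Let $\bPsi_n=\Psi_n$ and
$\bPsi_i=(\hat C+\epsilon_i)^{-1}\hat T_i\bPsi_{i+1}$, where $\hat T_i$ is the empirical
version of $T_i$. Then $\|\bPsi_0-\Psi_0\|\le RE$ with probability at least $1-\delta$.
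\end{theorem}
\begin{proof}
Before it is raised, $\sqrt{\epsilon_0}$ equals the second entry of the maximum. The map
$t\mapsto(16L^2t)^\theta$ does not decrease any $t\le1$, and it maps $(1,\infty)$ into
itself. Hence $16\kappa\le\epsilon_i\le1$ for all $i$.

Apply Lemma~\ref{lem:bern} to $Z=\hat T_i-T_i$ and $Z=\hat C-C$, with $A=I$ and, for
$i\ge1$, with $A=L^{-1}W_{i-1}C_{\epsilon_i}^{-1}$. For the latter,
$\|AC^{1/2}\|_\HS\le1/(2\sqrt{\epsilon_i})$ and $\|A\|\le\sqrt{m/\epsilon_i}$. So with
probability at least $1-\delta$, in all these cases,
\begin{equation}\label{eq:weakevent}
  \|Z\|\le\kappa~,\qquad\|W_{i-1}C_{\epsilon_i}^{-1}Z\|\le L\kappa/\sqrt{\epsilon_i}~.
\end{equation}
Let $e_i=\bPsi_i-\Psi_i$. Since $T_i\Psi_{i+1}=C\Psi_i$,
\begin{equation}\label{eq:weakid}
  e_i=C_{\epsilon_i}^{-1}\big[C^\gamma W_ie_{i+1}-\epsilon_i\Psi_i\big]
     +C_{\epsilon_i}^{-1}\big[(\hat T_i-T_i)\bPsi_{i+1}-(\hat C-C)\bPsi_i\big]~.
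\end{equation}
We show by backward induction, starting from $e_n=0$, that $\|\bPsi_i\|\le2R$ and, for
$1\le i<n$, that $\|W_{i-1}e_i\|\le LR\sqrt{\epsilon_i}$.

The contribution of $e_{i+1}$ to \eqref{eq:weakid} vanishes for $i=n-1$. Otherwise it is
at most $\epsilon_i^{\gamma-1}LR\sqrt{\epsilon_{i+1}}\le\frac14R\sqrt{\epsilon_i}$. The
contribution of $\Psi_i$ is at most $\frac12R\sqrt{\epsilon_i}$. Hence
\[
  \|\bPsi_i\|\le R+\tfrac34R+\tfrac1{16}\big(2R+\|\bPsi_i\|\big)~,
\]
which gives $\|\bPsi_i\|\le2R$. For $i\ge1$, \eqref{eq:weakevent} and \eqref{eq:weakid}
now give
\[
  \|W_{i-1}e_i\|\le L\big(\tfrac34R\sqrt{\epsilon_i}+4R\kappa/\sqrt{\epsilon_i}\big)
  \le LR\sqrt{\epsilon_i}~,
\]
completing the induction. Finally $\epsilon_0^{3/2}\ge16\kappa$, so
$\|e_0\|\le\frac34R\sqrt{\epsilon_0}+4R\kappa/\epsilon_0\le RE$.
\end{proof}

\begin{theorem}\label{thm:weaklower}
Take the kernel and prior of Section~\ref{sec:hidden}. Let $\gamma\in[\frac12,1]$,
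$R=2$, $L\ge16$, $n\ge2$ and $m\ge1$. There are a task and two transition kernels,
satisfying $(\mathrm B_\gamma)$ and $\Psi_i\ge\frac1{22}$, with the following property.
For every estimator, under one of the two, with probability at least $\frac14$,
\[
  \|\hat\Psi_0-\Psi_0\|_\infty\ge
  \begin{cases}
    \frac1{22L}\min\{1,(L/8)^{n-1}m^{-1/4}\}&\text{if }\gamma=1~,\\[2pt]
    c_\gamma\,m^{-\theta^{n-1}/4}&\text{if }\gamma<1~,
  \end{cases}
\]
where $c_\gamma>0$ depends only on $\gamma$. For $\gamma=1$ and a suitable $\phi$, the
instances also satisfy $(\mathrm A_0)$ with $\|W\|_\HS\le L$, and the task is admissible
with $B=2$ and $M=1$.
\end{theorem}
\begin{proof}
We shall choose positive integers $j_0,\dots,j_{n-1}$, a map $\pa$ on
$J=\{j_1,\dots,j_{n-1}\}$ with $\pa(j_{i+1})=j_i$, weights $A_l>0$ for $l\in J$, and
amplitudes $\alpha_i>0$, such that
\begin{equation}\label{eq:design}
\begin{gathered}
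  \sum_{l\in J}A_l\le\tfrac12~,\qquad\sum_i\alpha_i\le1~,\qquad\alpha_i\le2^{-j_i}~,\\
  \alpha_i=A_{j_{i+1}}2^{j_i}\alpha_{i+1}~,\qquad
  \beta:=\alpha_{n-1}2^{-j_{n-1}}\le\frac1{16\sqrt m}~.
\end{gathered}
\end{equation}

\emph{The dynamics.} Let $\tau=\pm1$ and $q=1-\sum_lA_l$. From $x\in[0,1)$, the kernel
$P_\tau$ moves to $z_l^{\chi_{\pa(l)}(x)}$ with probability $A_l$ for $l\in J$, and to
$z_0^s$ with probability $q/2+\tau s\beta\chi_{j_{n-1}}(x)$. From $\Z$ it moves to
$z_0^\tau$. Since $q/2-\beta\ge\frac3{16}$, the KL divergence between the two data laws
is at most $m\cdot2(2\beta)^2\cdot\frac{16}3<\frac14$.

\emph{The task.} Let $\sg(z_0^s)=s$, and $\sg=0$ elsewhere. Put $a_{n-1}=\frac12$ and
$a_i=1/(1+\alpha_i)$ for $i<n-1$. Let $\Psi_n=\frac12$ and
\[
  \Phi_i(x,x')=a_i\cdot
  \begin{cases}
    1+\alpha_ig_{j_i}(x)\sg(x')&x\in\Z~,\\
    1&x\in[0,1),\ i<n-1~,\\
    1+\frac12\sg(x')&x\in[0,1),\ i=n-1~.
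  \end{cases}
\]
Then $0<\Phi_i\le1$. For $l\in J$ we have
\begin{equation}\label{eq:amplify}
  Q_ig_l=Q_i(\iota g_l)=a_iA_l2^{\pa(l)}(1-\iota)g_{\pa(l)}~,
\end{equation}
and $Q_i$ annihilates $g_l$ and $\iota g_l$ for all other $l\ge1$. On $[0,1)$, the function
$Q_ig_0=Q_i(\iota g_0)$ equals $a_i$ if $i<n-1$, and
$\frac12(1+\tau\alpha_{n-1}g_{j_{n-1}})$ if $i=n-1$. On $\Z$ it equals
$a_i(1+\tau\alpha_ig_{j_i})$. With \eqref{eq:design}, backward induction gives, on all of
$\X$,
\[
  \Psi_i=b_i(1+\tau\alpha_ig_{j_i})~,\qquad
  b_i=\tfrac12a_i\cdots a_{n-1}\in[\tfrac1{4e},\tfrac14]\qquad(i<n)~.
\]
In particular $\Psi_i\ge\frac1{22}$. Since $\|C^{-1/2}g_l\|=2^{l+2}$, we have
$\|C^{-1/2}\Psi_i\|\le2$. Also $\|\Psi_n\|=1$.

If $Q_if$ agrees on $[0,1)$ with a combination $f'$ of the $g_l$, then $T_if=Cf'$, and we
set $W_if=C^{1-\gamma}f'$. Summing over the orthonormal basis,
\begin{equation}\label{eq:hs}
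  \|W_i\|_\HS^2\le2+2\sum_{l\in J}\big(A_l\,2^{(2\gamma-1)\pa(l)}\big)^2~.
\end{equation}
The two values of $\Psi_0(z_{j_0}^+)$ differ by $2b_0\alpha_0$. By Lemma~\ref{lem:test},
the error is at least $\alpha_0/11$ with probability at least $\frac14$ for one $\tau$.
It remains to choose the parameters.

\emph{The case $\gamma<1$.} Let $c_1=\sum_{i\ge0}(i+3)\theta^{i+1}$. Choose $c_2\ge2$ with
$(1/\theta-1)\theta^{-i}c_2\ge i+4$ for all $i\ge0$, and put
\[
  j_0=\big\lceil c_1+c_2+\tfrac14\theta^{n-1}\log_2m\big\rceil~,\qquad
  j_{i+1}=\lfloor j_i/\theta\rfloor-i-2~.
\]
Then $\theta^ij_i\ge j_0-c_1$. It follows that the $j_i$ increase strictly, so that $\pa$
is well defined, and that $j_{n-1}\ge2+\frac14\log_2m$. Put $\alpha_i=2^{-j_i}$ and
$A_{j_{i+1}}=2^{j_{i+1}-2j_i}$. Then
\[
  A_{j_{i+1}}\le A_{j_{i+1}}2^{(2\gamma-1)j_i}=2^{j_{i+1}-j_i/\theta}\le2^{-i-2}~.
\]
So \eqref{eq:design} holds and \eqref{eq:hs} is at most $3$. Moreover
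$\alpha_0\ge2^{-c_1-c_2-1}m^{-\theta^{n-1}/4}$.

\emph{The case $\gamma=1$.} Let $2^j\le L<2^{j+1}$ and
$j'=j+1+\lfloor\frac14\log_2m\rfloor$. Put $j_0=\dots=j_{n-2}=j$, $j_{n-1}=j'$,
$\pa\equiv j$, $A_l=\frac14$ and
\[
  \alpha_0=\min\{2^{-j},2^{(j-2)(n-1)-j'}\}~,\qquad\alpha_i=2^{-(j-2)i}\alpha_0~.
\]
Then \eqref{eq:design} holds, and \eqref{eq:hs} is at most $2+4^{j-1}\le L^2$. Moreover
$\alpha_0\ge\frac1{2L}\min\{1,(L/8)^{n-1}m^{-1/4}\}$.

To verify $(\mathrm A_0)$ in this case, let
$\phi=\frac12\sum_{a=1}^4\varphi_a\otimes\varphi_a$, where
\[
  \varphi_1=1~,\quad\varphi_2=(1-\iota(x))\sg(x')~,\quad
  \varphi_3=(\iota g_j)(x)\sg(x')~,\quad\varphi_4=(\iota g_{j'})(x)\sg(x')~.
\]
Then $0\le\phi\le1$ and $\|\Phi_i\|\le2$. Every $f\in\Hs$ has $f(z_0^+)=f(z_0^-)$, so the
four maps $f\mapsto V(\varphi_a\otimes f)$ are
\[
  P_\tau f~,\qquad2\tau\alpha_{n-1}f(z_0^+)(1-\iota)g_{j'}~,\qquad
  \tau f(z_0^+)\,\iota g_j~,\qquad\tau f(z_0^+)\,\iota g_{j'}~.
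\]
All take values in $\Hs$. Computing $P_\tau$ on the basis as in \eqref{eq:amplify}, their
squared Hilbert-Schmidt norms are at most $2+4^j/2$, $1$, $4$ and $4$. Hence
$\|V\|_\HS\le L$.
\end{proof}

\subsection{Auxiliary Results}
\begin{lemma}\label{lem:spec}
We have $\omega_m^2\le\max_j\eta_j\le\min\{\rho_m^2,m^{-1/2}\}$ and
$\rho_m^2\le2m^{-1/3}$. If $m\ge\sigma_1^{-2}$, then $\omega_m\ge m^{-1/2}$. If
$\epsilon\ge m^{-1/2}$, then $\|C_\epsilon^{-1}C^{1/2}\|\le\sqrt m\,\rho_m$ and
$\|DC_\epsilon^{-1}C^{1/2}\|_\HS\le\sqrt m\,N(D)$ for every bounded $D$.
\end{lemma}
\begin{proof}
The first inequality follows from $\sum_ju_j(x)^2\le\psi(x,x)\le1$, and
$\eta_j\le m^{-1/2}$ is immediate. In \eqref{eq:rho}, $\eta_j$ is at most $\sigma_{k+1}$ if
$j>k$, and at most the second term if $j\le k$. So $\eta_j\le\rho_m^2$. If $k$ counts the
eigenvalues above $t=m^{-1/3}$, then
$\sum_{j\le k}\sigma_j^{-1}\le t^{-2}\sum_j\sigma_j\le t^{-2}$, which bounds $\rho_m$.
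Averaging over $\mu$ gives $\omega_m^2\ge\eta_1\sigma_1=\min\{\sigma_1^2,1/m\}$. The last
claims follow from $\sigma_j/(\sigma_j+\epsilon)^2\le m\eta_j$.
\end{proof}

\begin{lemma}[Pinelis and Sakhanenko]\label{lem:bern}
Let $\xi_1,\dots,\xi_m$ be i.i.d.\ in a separable Hilbert space, with $\|\xi_1\|\le a$ and
$\E\|\xi_1\|^2\le s^2$. With probability at least $1-2e^{-\ell}$,
$\|\frac1m\sum_k\xi_k-\E\xi_1\|\le2\ell(2a/m+s/\sqrt m)$. In particular, let $Z$ be
$\hat C-C$, $\hat T-T$ or, in Section~\ref{sec:weak}, $\hat T_i-T_i$. For a fixed bounded
operator $A$, with the same probability,
\[
  \|AZ\|_\HS\le2\ell\Big(\frac{2\|A\|}m+\frac{\|AC^{1/2}\|_\HS}{\sqrt m}\Big)~.
\]
For $A=I$ the right side is at most $\kappa$.
\end{lemma}
\begin{proof}
For the first statement see \cite[Proposition 2]{CDV}. In the second, the summands have
the form $A\psi_X\otimes v$ with $\|v\|\le1$, and $\E\|A\psi_X\|^2=\|AC^{1/2}\|_\HS^2$.
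\end{proof}

\begin{lemma}\label{lem:one}
Assume $(\mathrm A_r)$. Fix $\epsilon\ge2\kappa$ and up to three operators $D$ on $\Hs$ with
$\|D\|\le1$. With probability at least $1-16e^{-\ell}$, for each of them and for all
$\epsilon'\ge2\kappa$,
\begin{align}
  \|\hat V_{\epsilon'}-V\|&\le L\|\epsilon'C_{\epsilon'}^{-1}C^r\|+4L\kappa/\epsilon'~,
  \label{eq:one-a}\\
  \|D(\hat V_\epsilon-V)\|_\HS&\le L\|\epsilon DC_\epsilon^{-1}C^r\|_\HS
  +8L\ell\big(N(D)+2m^{-1/2}\big)~.\label{eq:one-b}
\end{align}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:bern} to $Z=\hat C-C$ and $Z=\hat T-T$, with $A=I$ and
$A=DC_\epsilon^{-1}$. By Lemma~\ref{lem:spec}, on the intersection of these at most eight
events,
\[
  \|Z\|\le\kappa~,\qquad\|DC_\epsilon^{-1}Z\|_\HS\le2\ell\big(N(D)+2m^{-1/2}\big)~.
\]
For any $t\ge2\kappa$, the identities $(\hat C+t)\hat V_t=\hat T$ and $T=CV$ give
\[
  \hat V_t=C_t^{-1}CV+C_t^{-1}\big[(\hat T-T)-(\hat C-C)\hat V_t\big]~.
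\]
Thus $\|\hat V_t\|\le L+\frac12+\frac12\|\hat V_t\|$, so $1+\|\hat V_t\|\le4L$. Subtract $V$
and use $C_t^{-1}CV-V=-tC_t^{-1}C^rW$. Taking $t=\epsilon'$ gives \eqref{eq:one-a}, and
taking $t=\epsilon$ gives \eqref{eq:one-b}.
\end{proof}

\begin{lemma}[Le Cam and Pinsker]\label{lem:test}
If two laws have KL divergence at most $\frac14$, the two error probabilities of any test
between them sum to at least $\frac12$. If their targets are at distance $2\varepsilon$,
every estimator therefore has error at least $\varepsilon$ with probability at least
$\frac14$ under one of them.
\end{lemma}
\begin{proof}
By Pinsker's inequality the total variation distance is less than $\frac12$. See
\cite[Chapter 2]{Tsybakov}.
\end{proof}

\end{document}
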